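# Blind source separation for non-stationary random fields with a spatially varying mixing matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial blind source separation writes a multivariate random field as a linear mixture of independent latent fields, which can then be modeled one at a time. Its non-stationary version lets the latent fields change over the domain but keeps the mixing matrix fixed. We remove this restriction. The mixing matrix and the drift are unknown functions with $\beta$ derivatives. The latent fields are Gaussian Matérn fields whose variance, anisotropy and smoothness are unknown functions of the location. One realization is observed on a grid of $n$ points in a bounded $d$-dimensional domain. We introduce an estimator that needs no partition, kernel or bandwidth. Suppose that $\beta$ is large enough and that the sources differ in smoothness or anisotropy. Then the leakage of source $j$ into the estimate of source $i$ is of order $(n^{-1-2(\nu_i-\nu_j)/d}\log n)^{\beta/(2\beta+d)}$ if the local smoothness values satisfy $\nu_j<\nu_i+d/2$. This rate is minimax optimal for each pair, even if the latent covariances are known. If $\nu_j>\nu_i+d/2$, no method removes the leakage. For identically distributed sources we find a change between dimensions one and two. For $d\ge2$ the mixing function is determined up to scale and a single constant orthogonal matrix, whereas for $d=1$ every smooth field of rotations leads to an equivalent law.

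## 1 Introduction

Multivariate spatial data consist of vectors $\mathbf x(s)\in\mathbb R^p$ recorded at $n$ locations $s$ in a domain $\mathcal S\subset\mathbb R^d$. Usually only one realization is available. A direct model needs covariance and cross-covariance functions that are jointly valid, and these are hard to specify without stationarity.

Spatial blind source separation (SBSS) [1, 2] avoids this by assuming $\mathbf x(s)=\mathbf A\mathbf z(s)+\mathbf b$, with uncorrelated stationary latent fields $z_1,\dots,z_p$. Muehlmann, Bachoc and Nordhausen [3] allow non-stationary latent fields. Their spatial non-stationary source separation (SNSS) methods jointly diagonalize local covariance matrices over a chosen partition of $\mathcal S$, and they characterize when the corresponding population functionals identify $\mathbf A$.

The reasons for doubting stationarity also apply to $\mathbf A$. For example, the chemical signature of a geological process need not be the same throughout a continent. This leads to
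$$\mathbf x(s)=\mathbf A(s)\mathbf z(s)+\mathbf b(s).\tag{1}$$
With stationary latent fields, (1) is the spatially varying linear model of coregionalization of Gelfand et al. [4]. It is not clear that anything can be separated in this model. Variance profiles, on which two of the three SNSS methods rely, are absorbed by $\mathbf A(s)$. Different subdomains no longer share a diagonalizer. Moreover, a very small variation of $\mathbf A(s)$ lets a rough source mask the increments of a smooth one.

The goal of this paper is to determine what one realization reveals about the function $\mathbf A(\cdot)$, and how accurately. For sources that differ locally in smoothness or anisotropy we obtain the minimax rate for each pair of sources. For identically distributed sources we determine the remaining ambiguity, which depends on $d$.

The large-sample results in [2, 5, 6] and the recent subspace method [7] concern a constant mixing matrix. Algorithms for time-varying mixtures are given in [8, 9], and a spatial deformation of a univariate field is recovered from one realization in [10]. We know of no earlier consistency or minimax result for the blind recovery of $\mathbf A(\cdot)$ in (1) on a bounded domain.

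Several ingredients come from other work. Differences are used for SBSS with a drift in [11]. Abry, Didier and Li [12] separate constant mixtures of fractional processes by comparing two scales. The threshold $d/2$ reflects the criterion for a Gaussian path to lie in a reproducing kernel Hilbert space [13], and it is known for a constant slope in spatial regression [14, 15]. Combining a smoothness norm with constraints on all windows is an idea of Nemirovskii from nonparametric regression [16, 17].

The paper is organized as follows. Section 2 states the model. Section 3 introduces the estimator and gives upper and lower bounds. Section 4 treats identically distributed sources, Section 5 gives examples and Section 6 concludes. All proofs are in the appendix.

## 2 A source separation model with spatially varying mixing

Throughout, $p\ge2$ and $\mathcal S=[0,1]^d$. The sample locations are $\mathcal C=\mathcal S\cap h\mathbb Z^d$ with $1/h\in\mathbb N$, so that $n=|\mathcal C|\sim h^{-d}$. *Smooth* means infinitely differentiable on a neighborhood of $\mathcal S$. For an integer $\beta$ we write $\|F\|_\beta=\max_{|\alpha|\le\beta}\sup_{\mathcal S}\|\partial^\alpha F\|$.

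We use the non-stationary Matérn family [18, 19], which also appears in the simulations of [3].

**Definition 1 (Non-stationary Matérn field).** Let $\sigma(s)>0$, $\nu(s)>0$ and the positive definite $d\times d$ matrix $\Lambda(s)$ be smooth functions. A non-stationary Matérn field is a centered Gaussian field with covariance
$$K(s,s')=a(s)a(s')\det(\tilde\Lambda)^{-1/2}M_{\tilde\nu}\big(\|\tilde\Lambda^{-1/2}(s-s')\|\big).$$
Here $\tilde\nu$ and $\tilde\Lambda$ are the averages of the values at $s$ and $s'$, $a=\sigma\det(\Lambda)^{1/4}\Gamma(\nu)^{-1/2}$, and
$$M_\nu(t)=2^{1-\nu}t^\nu\mathcal K_\nu(t)=2\int_0^\infty\rho^{2\nu}e^{-\rho^2-t^2/(4\rho^2)}\frac{d\rho}\rho,$$
where $\mathcal K_\nu$ is the modified Bessel function of the second kind.

**Definition 2 (Varying mixing model).** A random field follows the varying mixing model of order $\beta$ if it has the form (1) and

- **(VM 1)** $\mathbf A$ and $\mathbf b$ are $\beta$ times continuously differentiable, and $\mathbf A(s)$ is an invertible $p\times p$ matrix for all $s\in\mathcal S$;
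- **(VM 2)** $z_1,\dots,z_p$ are independent non-stationary Matérn fields with parameter functions $(\sigma_j,\nu_j,\Lambda_j)$.

All these functions are unknown. The order of the sources is arbitrary, and each source can be multiplied by a smooth function without zeros. We therefore judge an unmixing function $\mathbf W(s)$ by its gain matrix $\mathbf G(s)=\mathbf W(s)\mathbf A(s)$. After the rows are ordered, $|G_{ij}(s)/G_{ii}(s)|$ is the *leakage* of source $j$ into the estimate of source $i$.

Since variances cannot distinguish the sources, we rely on the following property.

**Definition 3 (Distinct local types).** The sources have distinct local types at $s$ if, for all $i\ne j$, either $\nu_i(s)\neq\nu_j(s)$ or $\Lambda_i(s)$ is not a multiple of $\Lambda_j(s)$.

## 3 A multiscale method and its optimality

### 3.1 Joint diagonalization on all rectangular subdomains

Let $\mathcal E$ be the set of non-zero lags $e\in\mathbb N_0^d$ with coordinate sum at most two. Put $\nabla_ef(s)=f(s+he)-f(s)$ and fix an order of differencing $m$. A *rectangle* is a non-empty set $R$ formed by the grid points in an axis-parallel box in $[0,1-2mh]^d$ with sides at most $1/\log n$. The local difference matrices of a candidate $\mathbf W(\cdot)$ are
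$$\hat{\mathbf M}_{R,e}=\frac1{|R|}\sum_{s\in R}\nabla_e^m(\mathbf W\mathbf x)(s)\,\nabla_e^m(\mathbf W\mathbf x)(s)^\top .$$
The field is unmixed before it is differenced. The departure of these matrices from diagonality is measured by
$$T(\mathbf W)=\max_{R}\,\max_{e\in\mathcal E}\,\max_{i\ne j}\sqrt{\frac{|R|}{\log n}}\;\frac{|(\hat{\mathbf M}_{R,e})_{ij}|}{\sqrt{(\hat{\mathbf M}_{R,e})_{ii}(\hat{\mathbf M}_{R,e})_{jj}}},$$
with $0/0=0$.

**Definition 4 (Multiscale estimator).** For a $C^\beta$ function $\mathbf W$ with invertible values let
$$J(\mathbf W)=T(\mathbf W)+\|\mathbf W\|_\beta+\|\mathbf W^{-1}\|_0 .$$
The multiscale estimator is any $\hat{\mathbf W}$ with $J(\hat{\mathbf W})\le\inf J+1$.

The only inputs are $m$ and $\beta$. To state the result, fix a closed axis-parallel cube $\mathcal S_0\subseteq\mathcal S$, which the estimator does not need to know. Put
$$\Delta_{ij}(s)=\nu_i(s)-\nu_j(s),\qquad\gamma=\max_{i,j}\max_{\mathcal S_0}\Delta_{ij},$$
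and assume
$$m>\max_j\max_{\mathcal S}\nu_j+\frac d2,\qquad\beta\ge m+d,\qquad\beta>\max\Big\{2\gamma+\frac d2,\ \frac{d+2}2\gamma+\frac{d^2}4\Big\}.\tag{2}$$
For $d=2$ the last condition is $\beta>2\gamma+1$. Define
$$\varepsilon_{ij}(s)=\big(h^{d+2\Delta_{ij}(s)}\log n\big)^{\frac\beta{2\beta+d}}\asymp\Big(\frac{\log n}{n^{1+2\Delta_{ij}(s)/d}}\Big)^{\frac\beta{2\beta+d}},\qquad\tau=h^{\frac{d(\beta-\gamma)}{2\beta+d}}(\log n)^{\frac\beta{2\beta+d}} .$$

**Proposition 1.** *Assume the model of Definition 2, condition (2), and distinct local types at every point of $\mathcal S_0$. There are $C$ and $n_0$ such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. The rows of $\hat{\mathbf W}$ can be ordered so that, for all $s\in\mathcal S_0$, the matrix $\mathbf G=\hat{\mathbf W}\mathbf A$ satisfies $|G_{ii}(s)|\ge1/C$ and*

1. *$|G_{ij}(s)|\le C\varepsilon_{ij}(s)$ for every pair $i\ne j$ with $\Delta_{ij}>-d/2$ on $\mathcal S_0$;*
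2. *$|G_{ij}(s)|\,h^{\nu_j(s)}\le C\tau\,h^{\nu_i(s)}$ for every pair $i\ne j$.*

*The constants depend on $\mathbf A$ and $\mathbf b$ only through a bound on $\|\mathbf A\|_\beta+\|\mathbf A^{-1}\|_0+\|\mathbf b\|_\beta$.*

If $\gamma<d/2$, the whole unmixing function is thus recovered uniformly on $\mathcal S_0$, up to order and scale. The usual rate for a function with $\beta$ derivatives is $(\log n/n)^{\beta/(2\beta+d)}$. Leakage of a rougher source is removed faster than this, and leakage of a smoother source more slowly. Each pair and each location calls for its own bandwidth, and the estimator attains all the resulting rates at once.

The increments $\nabla_e^mz_j(s)$ have size $h^{\nu_j(s)}$. Part 2 therefore says that the sources are separated at the sampling scale, even when the gaps in smoothness exceed $d/2$.

The proof uses only that $J(\hat{\mathbf W})$ is bounded. Any candidate with bounded $J$ has the same rates, however it was found.

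### 3.2 Lower bounds

The next result holds around every given model. It applies also to estimators that know the drift and the latent covariance functions, and it allows any row to serve as the estimate of source $i$.

**Proposition 2.** *Fix a model as in Definition 2 that satisfies (2), a pair $i\ne j$, and a neighborhood $\mathcal U$ of $\mathbf A$ in the norm $\|\cdot\|_\beta$. In each case below there is $c>0$ with the following property. For all large $n$ and every estimator $\tilde{\mathbf W}$, there is a mixing function $\mathbf A'\in\mathcal U$ under which, with probability at least $1/2$, every row $l$ of $\mathbf G=\tilde{\mathbf W}\mathbf A'$ satisfies the stated inequality.*

1. *If $\Delta_{ij}>-d/2$ on $\mathcal S_0$, then $|G_{lj}(s)|\ge c\,\varepsilon_{ij}(s)|G_{li}(s)|$ for some $s\in\mathcal S_0$.*
2. *If $\Delta_{ij}(y)<-d/2$ at an interior point $y$ of $\mathcal S_0$, then $|G_{lj}(y)|\ge c\,|G_{li}(y)|$.*

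The rates $\varepsilon_{ij}$ are therefore minimax optimal, including the logarithm. Not knowing the drift and the $3p$ parameter functions costs at most a constant factor. The threshold $d/2$ cannot be raised.

## 4 Identically distributed sources

At the opposite extreme, the sources share a correlation function and differ only in their variance profiles. Once the variances are absorbed in $\mathbf A(s)$, the sources are identically distributed. Replacing $\mathbf A(s)$ by $\mathbf A(s)\mathbf O(s)$, with $\mathbf O(s)$ orthogonal, then leaves $\mathrm{Cov}(\mathbf x(s))$ unchanged. It also leaves the leading term of every expected local difference matrix unchanged. One might expect that $\mathbf O(\cdot)$ cannot be determined from one realization, but this is true only for $d=1$.

We consider laws of the entire field on $\mathcal S$. Two models can be told apart with certainty from one realization exactly when their laws are mutually singular.

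**Proposition 3.** *Let $\mathbf A\mathbf z+\mathbf b$ and $\mathbf A'\mathbf z'+\mathbf b'$ follow Definition 2 with smooth $\mathbf A$ and $\mathbf A'$. Suppose that within each model the sources are identically distributed.*

1. *If $d\ge2$, the two laws are mutually singular unless $\mathbf A(s)=c(s)\mathbf A'(s)\mathbf O$ for a positive function $c$ and a constant orthogonal matrix $\mathbf O$.*
2. *If $d=1$, the laws of $\mathbf A\mathbf z+\mathbf b$ and $\mathbf A\mathbf O\mathbf z+\mathbf b$ are equivalent for every smooth function $\mathbf O(s)$ with orthogonal values.*

The exception in part 1 is unavoidable, since $c$ can be absorbed in $\sigma$ and $\mathbf O\mathbf z$ has the same law as $\mathbf z$. So for $d\ge2$ a varying mixing matrix has no more rotational ambiguity than a constant one.

It is common to model $\mathbf A(s)\mathbf A(s)^\top$ and to take a triangular square root, as in [4]. By part 1, the choice of root restricts the model for $d\ge2$ in a way that one realization can detect.

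## 5 Examples

Let $d=2$ and let the smoothness values be $(1.0,0.7,0.5)$, as in the second cluster of Setting 2 in [3]. Condition (2) holds with $m=3$ and $\beta=5$. Up to logarithms, the optimal leakage rates are as follows.

| | from source 1 | from source 2 | from source 3 |
|---|---|---|---|
| into source 1 | | $n^{-13/24}$ | $n^{-5/8}$ |
| into source 2 | $n^{-7/24}$ | | $n^{-1/2}$ |
| into source 3 | $n^{-5/24}$ | $n^{-1/3}$ | |

The first row of the unmixing matrix is an unknown function, yet its direction is estimated faster than $n^{-1/2}$. In contrast, consider the values $(6,1,0.25)$, which are used on a growing domain in [2]. On a bounded domain, leakage of the first of these sources into the other two cannot be removed.

Finally, let $z_1,z_2$ be independent copies of a stationary Matérn field in the plane, and let $\mathbf A(s)$ be the rotation by a smooth angle $\theta(s)$. Then $\mathrm{Cov}(\mathbf x(s))$ is a constant multiple of the identity. Still, two angle functions give singular laws unless they differ by a constant. Along any single straight transect, all angle functions give equivalent laws.

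## 6 Conclusion

Blind source separation for non-stationary random fields does not need a constant mixing matrix. If the sources differ in local smoothness or anisotropy and their smoothness gaps are below $d/2$, one realization determines the mixing function. Joint diagonalization on all rectangles recovers it at the optimal rate for every pair of sources. For identically distributed sources, spatial data determine rotations that time series do not.

Several questions remain. The rates are proved for Gaussian sources on a regular grid, without measurement error and under (2). We have not treated the boundary case $\Delta_{ij}=-d/2$ or rates in the setting of Section 4. The criterion $J$ is not convex, and we give no algorithm with a guarantee for minimizing it. It would also be of interest to study kriging based on the recovered components.

## Appendix

### Preliminaries

The letters $c,C$ denote positive constants that do not depend on $n$. Extend the parameter functions smoothly to $\mathbb R^d$, constant outside a compact set, so that all smoothness values lie in an interval $[\nu_-,\nu_+]$ with $\nu_->0$ and $m>\nu_++d/2$. We often use that, for $0<r\le 1$, $r^{\nu(s)}\asymp r^{\nu(y)}$ whenever $\|s-y\|\log(1/r)\le C$.

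For a field $z$ as in Definition 1 put
$$\varphi_s(t)=\sqrt2\,\pi^{-d/4}a(s)\det\Lambda(s)^{-1/2}e^{-t^\top\Lambda(s)^{-1}t/2},\qquad g_{\rho,u}(s)=\rho^{\nu(s)}e^{-\rho^2/2}\varphi_s\Big(\frac{s-u}\rho\Big).$$
Convolving two Gaussian densities, as in [18], gives
$$K_\rho(s,s'):=\int g_{\rho,u}(s)g_{\rho,u}(s')\frac{du}{\rho^d}=\frac{2a(s)a(s')}{\det(\tilde\Lambda)^{1/2}}\,\rho^{2\tilde\nu}e^{-\rho^2-(s-s')^\top\tilde\Lambda^{-1}(s-s')/(4\rho^2)} .$$
Hence $K=\int_0^\infty K_\rho\,d\rho/\rho$. For a finite signed measure $\mu$ on $\mathcal S$, writing $\mu(f)=\int f\,d\mu$, we get
$$\|\mu\|^2:=\mathrm{Var}\,\mu(z)=\int_0^\infty\!\!\int\mu(g_{\rho,u})^2\frac{du\,d\rho}{\rho^{d+1}}.\tag{3}$$
Differentiation gives, for all $\rho>0$,
$$|\partial^\alpha g_{\rho,u}(s)|\le C_\alpha\,\rho^{\nu(s)-|\alpha|}e^{-\rho^2/4}e^{-c\|s-u\|^2/\rho^2}.\tag{4}$$

Fix a constant $C_0$. Call $\mu$ an *$r$-contrast at $y$* if it is supported in $B=\mathcal S\cap B(y,C_0r)$, has total variation at most $C_0$, and satisfies
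$$|\mu(f)|\le C_0r^m\max_{|\alpha|\le m}\sup_B|\partial^\alpha f|\quad\text{for all smooth }f.$$

**Lemma 1.** *Let $r_0\le1$. Let $\mu_{r,y}$ be $r$-contrasts at $y$, for $r\in\{r_0,r_0/2,r_0/4,\dots\}$ and $y\in\mathcal S\cap r\mathbb Z^d$. The covariance matrix of the variables $r^{-\nu(y)}\mu_{r,y}(z)$ has operator norm at most $C$, uniformly in $r_0$.*

*Proof.* By (4),
$$r^{-\nu(y)}|\mu_{r,y}(g_{\rho,u})|\le\begin{cases}C(r/\rho)^{m-\nu_+}e^{-c\|y-u\|^2/\rho^2},&\rho\ge r,\\[2pt] C(\rho/r)^{\nu_-}\int e^{-c\|s-u\|^2/\rho^2}|\mu_{r,y}|(ds),&\rho<r.\end{cases}$$
In both cases the last factor has bounded integral against $du/\rho^d$. Its sum over $y$ is at most $C(\rho/r)^d$ in the first case and at most $C$ in the second. By the Schur test, for any coefficients $\kappa_{r,y}$,
$$\Big\|\sum_y\kappa_{r,y}r^{-\nu(y)}\mu_{r,y}(g_{\rho,u})\Big\|_{L^2(du/\rho^d)}\le C\min(r/\rho,\rho/r)^{c_1}\Big(\sum_y\kappa_{r,y}^2\Big)^{1/2},$$
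where $c_1=\min(\nu_-,m-\nu_+-d/2)>0$. Sum over $r$ with the Cauchy–Schwarz inequality and use (3). ∎

**Lemma 2.** *Let $e\in\mathcal E$ and $v_e(s)=\mathrm{Var}\,\nabla_e^mz(s)$. Uniformly in $s\in\mathcal S$,*

- *(a) $\mathrm{Var}\,\nabla_e^kz(s)\le C(h^{2\nu(s)}+h^{2k})\log n$ for $0\le k\le m$;*
- *(b) $|\partial^\alpha v_e(s)|\le C_\alpha h^{2\nu(s)}(\log n)^{|\alpha|}$;*
- *(c) $h^{-2\nu(s)}v_e(s)\to\lambda_e(s)=\lambda(s)\,(e^\top\Lambda(s)^{-1}e)^{\nu(s)}$, where $\lambda$ is continuous and positive.*

*Proof.* By (4), $\int(\nabla_e^kg_{\rho,u}(s))^2du/\rho^d$ is at most $Ch^{2\nu(s)}(\rho/h)^{2\nu_-}$ for $\rho\le h$. It is at most $C\rho^{2\nu(s)}(h/\rho)^{2k}e^{-\rho^2/4}$ for $\rho>h$. Integration gives (a).

For (b), replace $u$ by $s+u$ in (3). A derivative with respect to $s$ of $g_{\rho,s+u}(s+t)$ acts only on the parameter functions. So the two bounds with $k=m$ persist for derivatives of order $\alpha$, with an extra factor
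$$(1+|\log\rho|)^{|\alpha|}\le C(\log n)^{|\alpha|}(1+|\log(\rho/h)|)^{|\alpha|}.$$
Since $m>\nu_+$, integration gives (b).

For (c), replace $\rho$ by $h\rho$. The same bounds give dominated convergence along any convergent sequence of locations. The limit is
$$\frac{2\sigma^2}{\Gamma(\nu)}\int_0^\infty\rho^{2\nu}\sum_{k,l=0}^m(-1)^{k+l}\binom mk\binom ml e^{-(k-l)^2e^\top\Lambda^{-1}e/(4\rho^2)}\frac{d\rho}\rho .$$
It is positive because the Gaussian kernel is strictly positive definite. Rescaling $\rho$ gives the stated form. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathcal S$. Recall that $\|F\|_{\mathcal H}$ is the supremum of $|\mu(F)|$ over finitely supported $\mu$ with $\|\mu\|\le1$. The proof of the next lemma uses a grand maximal function in the manner of Fefferman and Stein [20].

**Lemma 3.** *There are $N$ and $C$ such that, for all $r\in(0,1]$ and $F\in C_c^\infty(\mathbb R^d)$,*
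$$\|F\|_{\mathcal H}^2\le C\sum_{|\alpha|\le N}\int r^{2|\alpha|-2\nu(s)-d}|\partial^\alpha F(s)|^2ds .$$

*Proof.* Fix integers $q>d+2\nu_++1$ and $N_0>q(q+1)+d$. Let $\mathcal B$ be the set of $f\in C^\infty(\mathbb R^d)$ with $|\partial^\alpha f(t)|\le(1+\|t\|)^{-N_0}$ for $|\alpha|\le N_0$. For finitely supported $\mu$ put
$$\mu^*(r,y)=r^{\nu(y)}\sup_{f\in\mathcal B}\Big|\mu\Big(f\Big(\frac{\cdot-y}r\Big)\Big)\Big|,\qquad Q(r_0)^2=\int_0^{r_0}\!\!\int\mu^*(r,y)^2\frac{dy\,dr}{r^{d+1}} .$$
Since $\nu_->0$, $Q(1)$ is finite. We first show that $Q(r_0)\le C\|\mu\|$ for a small fixed $r_0$.

Treating $\|t\|\le r^{-1/2}$ and $\|t\|>r^{-1/2}$ separately gives
$$r^{-|\nu(y+rt)-\nu(y)|}\le C(1+\|t\|)^{2\nu_+},\qquad r\le1.\tag{5}$$
We have $r^{-\nu(y)}g_{r,y}(y+rt)=r^{\nu(y+rt)-\nu(y)}e^{-r^2/2}\varphi_{y+rt}(t)$. By (5) and the mean value theorem, this differs from $\varphi_y(t)$ by an element of $Cr(1+|\log r|)\mathcal B\subset C'\sqrt r\,\mathcal B$. Also $\varphi_y-\varphi_{y'}\in C\|y-y'\|\mathcal B$. Hence, for $r'\le1$,
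$$\varphi_y(\cdot)-r'^{-\nu(y')}g_{r',y'}(y'+r'\,\cdot)\in C\big(\sqrt{r'}+\|y-y'\|\big)\mathcal B.\tag{6}$$

The Fourier transform $\hat\varphi_y$ is a positive Gaussian. So $\Phi_y(\omega)=\int_0^1\theta^{q-1}\hat\varphi_y(\theta\omega)d\theta$ is at least $c(1+\|\omega\|)^{-q}$ and has bounded derivatives. For $f\in\mathcal B$, the derivatives of $\hat f/\Phi_y$ up to order $q$ are therefore bounded in $L^1$, uniformly in $f$ and $y$. The inverse transform $\tilde f$ of $\hat f/\Phi_y$ satisfies $|\tilde f(t)|\le C(1+\|t\|)^{-q}$ and
$$f(x)=\int_0^1\!\!\int\theta^{q-d-1}\tilde f(t)\,\varphi_y\Big(\frac{x-t}\theta\Big)dt\,d\theta .$$
Take $x=(s-y)/r$, apply $\mu$, and use (5) and (6) with $r'=r\theta$ and $y'=y+rt$. This gives
$$\mu^*(r,y)\le C\int_0^1\!\!\int\frac{\theta^{q-d-\nu_+-1}}{(1+\|t\|)^{q-2\nu_+-1}}\Big\{|\mu(g_{r\theta,y+rt})|+\sqrt r\,\mu^*(r\theta,y+rt)\Big\}dt\,d\theta .$$
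The weight is integrable. The substitution $(r,y)\mapsto(r\theta,y+rt)$ does not increase norms in $L^2(dy\,dr/r^{d+1})$ over $r\le r_0$. Minkowski's inequality and (3) yield $Q(r_0)\le C\|\mu\|+C\sqrt{r_0}\,Q(r_0)$, with $C$ independent of $r_0$. So $Q(r_0)\le C\|\mu\|$ for a small fixed $r_0$.

For $r\le1$ and $r'\in[r_0r/2,r_0r]$, dilating the test functions gives $\mu^*(r,y)\le C\mu^*(r',y)$. Averaging over $r'$ shows that $\int\mu^*(r,y)^2dy/r^d\le C\|\mu\|^2$.

Finally, write $F(s)=\int F(s)\chi((s-y)/r)\,dy/r^d$, with $\chi$ smooth, supported in the unit ball and of integral one. Then
$$|\mu(F)|\le C\int r^{-\nu(y)}\max_{|\alpha|\le N_0}\sup_{B(y,r)}r^{|\alpha|}|\partial^\alpha F|\;\mu^*(r,y)\frac{dy}{r^d}.$$
The Cauchy–Schwarz inequality and the Sobolev inequality on $B(y,r)$ give the claim with $N=N_0+d$. ∎

### Proof of Proposition 1

Define $w_0$ by $w_0^{2\beta+d}=h^{d+2\gamma}\log n$, and put $\zeta(w)=(h/w)^{d/2}\sqrt{\log n}$. Then $\tau=w_0^\beta h^{-\gamma}=\zeta(w_0)$. Up to logarithms, $h/w_0$ equals $h^{2(\beta-\gamma)/(2\beta+d)}$. So $w_0$, $h/w_0$ and $\tau$ tend to zero polynomially, and (2) gives
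$$\tau^2+\big(\tau h/w_0+h^{m-\nu_+}\big)\log n=o(h^{d/2}).\tag{7}$$

**Step 1: a good event.** Let $\xi_{je}^k(s)=h^k\nabla_e^{m-k}z_j(s)$ for $0\le k\le m$. Each of these is an $h$-contrast at $s$ applied to $z_j$. On a rectangle, $h^{\nu_j(s)}$ varies by a bounded factor.

For a standard Gaussian vector $X$, the Hanson–Wright inequality [21] bounds the deviation of $X^\top BX$ from its mean by $C(\|B\|_F\sqrt t+\|B\|t)$, with probability at least $1-2e^{-t}$. There are at most $n^2$ rectangles. By Lemma 1, Lemma 2(a) and a union bound, the following therefore hold with probability at least $1-1/n$, for all indices, all rectangles $R$ and all $y\in R$:
$$\Big|\sum_{s\in R}\big(\xi_{ie}^k\xi_{je}^{k'}-\mathrm E\,\xi_{ie}^k\xi_{je}^{k'}\big)(s)\Big|\le Ch^{\nu_i(y)+\nu_j(y)}\big(\sqrt{|R|\log n}+\log n\big),\tag{8}$$
$$|\nabla_e^kz_j(y)|\le C(h^{\nu_j(y)}+h^k)\log n.\tag{9}$$
The rest of the proof is deterministic on this event.

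For $\mathbf W=\mathbf A^{-1}$ we have $\nabla_e^m(\mathbf W\mathbf x)_i=\xi_{ie}^0+O(h^m)$, and $h^{m-\nu_+}=o(n^{-1/2})$. By (8) and Lemma 2(c), the correlations in $T$ are $O(\sqrt{\log n/|R|})$ when $|R|\ge C\log n$. On smaller rectangles they are at most one. Thus $J(\mathbf A^{-1})\le C$, and so $J(\hat{\mathbf W})\le C$. In particular, $\|\mathbf G\|_\beta+\|\mathbf G^{-1}\|_0\le C$. Write
$$Y_{ie}(s)=\nabla_e^m(\hat{\mathbf W}\mathbf x)_i(s)=\sum_j\nabla_e^m(G_{ij}z_j)(s)+O(h^m).$$

**Step 2: two elementary tools.** Let $R$ have sides at most $w$, and let $|\partial^\alpha\psi|\le w^{-|\alpha|}$ on its convex hull for $|\alpha|\le d$. Summation by parts in each coordinate gives, for any numbers $X(s)$,
$$\Big|\sum_{s\in R}\psi(s)X(s)\Big|\le2^d\max_{R'\subset R}\Big|\sum_{s\in R'}X(s)\Big|,\tag{10}$$
where $R'$ runs over rectangles.

Next let $\Omega\subset\mathcal S$ be a cube of side $w_0$. Suppose that $\|f\|_\beta\le C$ and $\sup_\Omega|f|+w_0^\beta\le F$. The interpolation inequality for derivatives gives
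$$|\partial^\alpha f|\le C\min(1,Fw_0^{-|\alpha|})\quad\text{on }\Omega,\qquad|\alpha|\le\beta.\tag{11}$$
Combine (9) and (11) with the product rule
$$\nabla_e^m(fz_j)(s)=\sum_{k=0}^m\binom mk(\nabla_e^kf)\big(s+(m-k)he\big)\,\nabla_e^{m-k}z_j(s).\tag{12}$$
For $s$ and $s+mhe$ in $\Omega$ this yields
$$|\nabla_e^m(fz_j)(s)-f(s)\xi_{je}^0(s)|\le C\big(Fh^{\nu_j(s)}h/w_0+h^m\big)\log n.\tag{13}$$

**Step 3: separation without a rate.** We show that, for a suitable order of the rows,
$$|G_{ii}|\ge c\quad\text{and}\quad G_{ij}=o(h^{\Delta_{ij}})\ \text{ for }i\ne j,\quad\text{uniformly on }\mathcal S_0.\tag{14}$$

Take any sequence of sample sizes, of functions $\mathbf A,\mathbf b$ within the given bound, of outcomes in the good event, and of cubes $\Omega=y+w_0[0,1]^d\subset\mathcal S_0$. Put
$$N_i=\max_j\sup_\Omega|G_{ij}|\,h^{\nu_j(y)},\qquad P_{ij}(u)=G_{ij}(y+w_0u)\,h^{\nu_j(y)}/N_i .$$
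Since $\mathbf G^{-1}$ is bounded, $N_i\ge c\min_jh^{\nu_j(y)}$. Each row of $\mathbf P$ has supremum norm one, and its derivatives of order $\beta$ are $O(w_0^\beta h^{-\gamma})=o(1)$. All lower derivatives are then bounded. Along a subsequence, $y\to y_*$ and $\mathbf P$ converges uniformly to a matrix $\mathbf P_*$ of polynomials, none of whose rows vanishes identically.

Apply (13) to $f=G_{ij}$ with $F=CN_ih^{-\nu_j(y)}$. With $s=y+w_0u$, it gives uniformly
$$Y_{ie}(s)/N_i=\sum_jP_{ij}(u)\,h^{-\nu_j(y)}\xi_{je}^0(s)+o(1).$$
Let $B\subset(0,1)^d$ be a fixed closed box with non-empty interior, and let $\mathbf D_e=\mathrm{diag}(\lambda_{1e}(y_*),\dots,\lambda_{pe}(y_*))$. By (8), (10) and Lemma 2(c), the average of $Y_{ie}Y_{le}/(N_iN_l)$ over the grid points of $y+w_0B$ converges to the average of $(\mathbf P_*\mathbf D_e\mathbf P_*^\top)_{il}$ over $B$. Since $T(\hat{\mathbf W})$ is bounded, the limit is zero for $i\ne l$. As $B$ is arbitrary, $\mathbf P_*(u)\mathbf D_e\mathbf P_*(u)^\top$ is diagonal for all $u$ and $e$.

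The vectors $(\lambda_{je}(y_*))_{e\in\mathcal E}$ are pairwise non-proportional. Indeed, if two of them were proportional, comparing a unit lag with its double would give equal smoothness. The remaining lags would then give proportional matrices $\Lambda$, contrary to Definition 3.

On a dense set of $u$, no row of $\mathbf P_*(u)$ vanishes. There $\mathbf P_*\mathbf D_e\mathbf P_*^\top$ has a positive diagonal, so $\mathbf P_*$ is invertible and $\mathbf P_*\mathbf D_e\mathbf D_{e'}^{-1}\mathbf P_*^{-1}$ is diagonal for all $e,e'$. Each row is thus a common left eigenvector of the matrices $\mathbf D_e\mathbf D_{e'}^{-1}$. By non-proportionality it has exactly one non-zero entry. The product of two entries in a row is therefore the zero polynomial. Hence $\mathbf P_*$ is diagonal after one permutation of its rows.

Along the subsequence we eventually have $N_i=\sup_\Omega|G_{ii}|h^{\nu_i(y)}\le Ch^{\nu_i(y)}$. So $G_{ij}=o(h^{\Delta_{ij}})$ on $\Omega$ for $i\ne j$. In each term of the expansion of $\det\mathbf G$ the powers of $h$ cancel, so every term except $\prod_iG_{ii}$ is $o(1)$. Since $|\det\mathbf G|\ge c$ and $\mathbf G$ is bounded, $|G_{ii}|\ge c$.

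The sequence was arbitrary, so these conclusions hold uniformly over cubes, each with its own permutation. That permutation is the one of the dominant term in the determinant. It therefore agrees on overlapping cubes, which proves (14).

**Step 4: an inequality for every bandwidth.** Let
$$\eta=\tau+\max_{i\ne j}\sup_{\mathcal S_0}|G_{ij}|h^{-\Delta_{ij}},\qquad\delta=(\eta h/w_0+h^{m-\nu_+})\log n .$$
By (14), $\eta\to0$. We claim that for all $i\ne j$, $y\in\mathcal S_0$ and $w\in[w_0,1/\log n]$,
$$|G_{ij}(y)|\le C\Big\{w^\beta+h^{\Delta_{ij}(y)}\big(\zeta(w)+\eta^2+\delta\big)\Big\}.\tag{15}$$

Choose a cube of side $w$ in $\mathcal S_0$ that contains $y$. Let $R$ consist of its grid points $s$ for which $s+2mh(1,\dots,1)$ also lies in the cube. Write $\langle\cdot\rangle$ for the average over $R$, and put
$$Z_{le}=h^{-\nu_l(y)}\xi_{le}^0,\quad X_{le}=h^{-\nu_l(y)}\nabla_e^m(G_{ll}z_l),\quad\bar Y_{le}=h^{-\nu_l(y)}Y_{le},\quad t_{il}=h^{-\Delta_{il}(y)}G_{il}\ \ (l\ne i).$$
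Since $w_0^\beta\le\tau h^{\Delta_{il}(y)}$, both (11) and (13) apply to $G_{il}$ on subcubes of side $w_0$, with $F=C\eta h^{\Delta_{il}(y)}$. They apply to $G_{ii}$ with $F=C$. Thus $|\partial^\alpha t_{il}|\le C\eta w_0^{-|\alpha|}$, and
$$\bar Y_{ie}=X_{ie}+\sum_{l\ne i}t_{il}Z_{le}+O(\delta),\qquad X_{ie}=G_{ii}Z_{ie}+O\big((h/w_0+h^{m-\nu_+})\log n\big).$$
By (8), $\sum_{R'}Z_{le}^2\le C(|R'|+\log n)$ for all rectangles $R'\subset R$. The same bound follows for $\bar Y_{le}$. Multiplying out,
$$\bar Y_{ie}\bar Y_{je}=X_{ie}X_{je}+\sum_{l\ne i}t_{il}G_{jj}Z_{le}Z_{je}+\sum_{l\ne j}t_{jl}G_{ii}Z_{le}Z_{ie}+\mathrm{rem},\qquad\langle|\mathrm{rem}|\rangle\le C(\eta^2+\delta).$$

Let $\psi$ satisfy $|\partial^\alpha\psi|\le Cw^{-|\alpha|}$ for $|\alpha|\le d$. We multiply the last identity by $\psi$ and average each term.

- The bound on $T(\hat{\mathbf W})$ gives $|\sum_{R'}\bar Y_{ie}\bar Y_{je}|\le C\min(1,\sqrt{\log n/|R'|})(|R'|+\log n)$. By (10), $\langle\psi\bar Y_{ie}\bar Y_{je}\rangle=O(\zeta(w))$.
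- By (12), $X_{ie}X_{je}$ is a combination of the centered products $h^{-\nu_i(y)-\nu_j(y)}\xi_{ie}^k\xi_{je}^{k'}$. The coefficients have $d$ bounded derivatives because $\beta\ge m+d$. By (8) and (10), $\langle\psi X_{ie}X_{je}\rangle=O(\zeta(w))$.
- For the two sums, split $R$ into $O((w/w_0)^d)$ rectangles with sides at most $w_0$, and apply (8) and (10) to each. Replacing the products $Z_{le}Z_{l'e}$ by their expectations changes the average by $O(\eta\,\zeta(w_0))=O(\eta^2)$.

With $\bar v_{le}(s)=h^{-2\nu_l(y)}\mathrm{Var}\,\nabla_e^mz_l(s)$, we obtain
$$\big\langle\psi\,(t_{ij}G_{jj}\bar v_{je}+t_{ji}G_{ii}\bar v_{ie})\big\rangle=O(\zeta(w)+\eta^2+\delta).\tag{16}$$
This holds for all such $\psi$ simultaneously, so $\psi$ may depend on $\mathbf G$.

We now choose test functions that cancel the reverse leakage $t_{ji}$ exactly. By Lemma 2(c) and compactness of $\mathcal S_0$, the Gram matrix of the vectors $(\bar v_{ie}(s))_e$ and $(\bar v_{je}(s))_e$ has a bounded inverse on the cube. Let $(q_e(s))_e$ be the solution of least norm of
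$$\sum_eq_e\bar v_{je}=1,\qquad\sum_eq_e\bar v_{ie}=0.$$
By Lemma 2(b), $|\partial^\alpha q_e|\le C(\log n)^{|\alpha|}\le Cw^{-|\alpha|}$.

Since $h/w\to0$, the Gram matrix over $R$ of the monomials in $(s-y)/w$ of degree below $\beta$ also has a bounded inverse. So there is a polynomial $\kappa$ in $(s-y)/w$, with bounded degree and coefficients, such that $\langle\kappa f\rangle=f(y)$ for all polynomials $f$ of degree below $\beta$.

Apply (16) with $\psi=\kappa q_e/G_{jj}$ and sum over $e$. This gives $\langle\kappa t_{ij}\rangle=O(\zeta(w)+\eta^2+\delta)$. By Taylor's theorem, $\langle\kappa G_{ij}\rangle=G_{ij}(y)+O(w^\beta)$. This proves (15).

**Step 5: the rates.** With $w=w_0$, (15) gives $\eta\le C(\tau+\eta^2+\delta)\le C\tau+o(\eta)$. Hence $\eta\le C\tau$, which is part 2.

By (7), $\eta^2+\delta=o(h^{d/2})$, which is $o(\zeta(w))$ for every admissible $w$. If $\Delta_{ij}>-d/2$ on $\mathcal S_0$, then $w=\varepsilon_{ij}(y)^{1/\beta}$ lies in $[w_0,1/\log n]$ for large $n$, uniformly in $y$. It satisfies $w^\beta=h^{\Delta_{ij}(y)}\zeta(w)$. Inserting it into (15) gives part 1. ∎

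### Proof of Proposition 2

Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For a ball $B=B(y,w)\subset\mathcal S_0$ with $w\ge h$, put
$$f(s)=\epsilon\,\chi((s-y)/w),\qquad\mathbf A_f=\mathbf A(\mathbf I_p+f\mathbf E_{ij}),$$
where $\mathbf E_{ij}$ is the matrix unit. Let $P_f$ be the law of the data under $\mathbf A_f$.

After applying $\mathbf A^{-1}$, the perturbation replaces $z_i$ by $z_i+fz_j$. Conditioning on $z_j$ and using (3) for $z_j$ gives
$$2\,\mathrm{KL}(P_f\|P_0)=\mathrm E\,|fz_j|_i^2=\int_0^\infty\!\!\int|fg_{\rho,u}|_i^2\frac{du\,d\rho}{\rho^{d+1}} .$$
Here $g_{\rho,u}$ belongs to $z_j$, and $|F|_i$ is the Mahalanobis norm of $(F(s))_{s\in\mathcal C}$ for the covariance matrix of $z_i$. This norm equals the least norm, in the space $\mathcal H$ of $z_i$, of a function that agrees with $F$ on $\mathcal C$.

Let $\Delta^*=\sup_B\Delta_{ij}$. We apply Lemma 3 and (4) in three ranges.

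- For $\rho>w$ take $r=w$. The total contribution is at most $C\epsilon^2w^{-2\nu_+}$.
- For $h\le\rho\le w$ take $r=\rho$. Then $\int|fg_{\rho,u}|_i^2du/\rho^d\le C\epsilon^2w^d\rho^{-2\Delta^*-d}$.
- For $\rho<h$, interpolate the grid values with the bumps $\chi(2(\cdot-s)/h)$ and take $r=h$. Then $|fg_{\rho,u}|_i^2\le C\sum_{s\in\mathcal C}h^{-2\nu_i(s)}f(s)^2g_{\rho,u}(s)^2$. The total contribution is at most $C\epsilon^2w^dh^{-2\Delta^*-d}$.

Together,
$$\mathrm{KL}(P_f\|P_0)\le C\epsilon^2\Big\{w^{-2\nu_+}+w^d\int_{h/2}^w\rho^{-2\Delta^*-d}\frac{d\rho}\rho\Big\}.\tag{17}$$

We use Fano's inequality in the following form. If $N>p$ and at most $p$ of the events $E_1,\dots,E_N$ can occur together, then
$$\frac1N\sum_{k=1}^NP_k(E_k)\le\frac{\max_k\mathrm{KL}(P_k\|P_0)+\log2}{\log(N/p)}.\tag{18}$$
This follows from data processing and convexity of the divergence, because $N^{-1}\sum_kP_0(E_k)\le p/N$. Note also that
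$$(\tilde{\mathbf W}\mathbf A_f)_{li}=(\tilde{\mathbf W}\mathbf A)_{li},\qquad(\tilde{\mathbf W}\mathbf A_f)_{lj}=(\tilde{\mathbf W}\mathbf A)_{lj}+f\,(\tilde{\mathbf W}\mathbf A)_{li}.\tag{19}$$

*Part 1.* The radii $w(y)=\varepsilon_{ij}(y)^{1/\beta}$ lie between $h$ and $n^{-c}$. So $\mathcal S_0$ contains $N\ge n^{c'}$ disjoint balls $B(y_k,w(y_k))$. Let $f_k$ be the bump on the $k$th ball with amplitude $\epsilon=\theta w(y_k)^\beta$.

Then $\|f_k\|_\beta\le C\theta$, so $\mathbf A_{f_k}\in\mathcal U$ for small $\theta$. Since $\beta>\nu_+$ and $h^{\Delta^*}\asymp h^{\Delta_{ij}(y_k)}$, the right side of (17) is at most $C\theta^2\log n$.

Let $E_k$ be the event that some row $l$ of $\mathbf G=\tilde{\mathbf W}\mathbf A_{f_k}$ satisfies $|G_{lj}|<\frac\theta2\varepsilon_{ij}|G_{li}|$ throughout $\mathcal S_0$. By (19), evaluated at $y_k$, one row cannot serve both $k$ and another index. So (18) applies. Its right side is at most $1/2$ for small $\theta$ and large $n$, and hence $P_{f_k}(E_k)\le1/2$ for some $k$.

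*Part 2.* Fix $w$ such that $\Delta^*<-d/2$. Then (17) is at most $C\epsilon^2$, uniformly in $n$. Take the amplitudes $\epsilon=k\theta$ for $k=1,\dots,16p$. Choose $\theta$ so small that all these mixing functions lie in $\mathcal U$ and all divergences are at most $\log2$.

Let $E_k$ be the event that some row of the $k$th gain matrix has $|G_{lj}(y)|<\frac\theta2|G_{li}(y)|$. By (19), one row serves at most one $k$. Now (18) gives the bound $1/2$. ∎

### Proof of Proposition 3

We use the Feldman–Hájek theorem in the following form [22]. Two Gaussian laws $P,P'$ of a random field are equivalent or mutually singular. If they are equivalent, then $\mathrm{Cov}_P-\mathrm{Cov}_{P'}$ defines a Hilbert–Schmidt operator on the closed linear span of the centered field values in $L^2(P)$. This is the same as saying that the difference of the covariance functions lies in the tensor square of the reproducing kernel Hilbert space of $P$. Conversely, this condition implies equivalence if the means agree and the variances of all finite linear combinations under $P$ and $P'$ are uniformly comparable.

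Let $K$ be the covariance of the components of $\mathbf z$, and take any $m>\nu_++d/2$.

*Part 1.* Suppose the laws are not singular, and put $\mathbf U=\mathbf A'^{-1}\mathbf A$. Then the Hilbert–Schmidt condition holds for the covariances of $\mathbf U\mathbf z$ and $\mathbf z'$.

Take orthogonal vectors $\mathbf v_1,\mathbf v_2\in\mathbb R^p$ and let $k(s,s')=\mathbf v_1^\top\mathbf U(s)\mathbf U(s')^\top\mathbf v_2$. The cross-covariance of the two projections is $kK$ for $\mathbf U\mathbf z$ and zero for $\mathbf z'$.

Let $\chi,\chi'\in C_c^\infty$ be non-zero, with vanishing moments of order below $m$. Let $\chi_{r,y}$ be the measure with density $r^{-d}\chi((s-y)/r)$, and define $\chi'_{r,y}$ likewise. When supported in $\mathcal S$ these are $r$-contrasts at $y$, and they remain so after multiplication by a smooth function. By Lemma 1, the variables $r^{-\nu(y)}\chi_{r,y}(\mathbf v_1^\top\mathbf U\mathbf z)$ have a bounded Gram matrix, and so do their counterparts with $\chi'$ and $\mathbf v_2$. A Hilbert–Schmidt operator maps such a family to one with square summable norms. Hence
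$$\sum_r\sum_yI(r,y)^2<\infty,\qquad I(r,y)=r^{-2\nu(y)}\iint kK\,d\chi_{r,y}\,d\chi'_{r,y}.\tag{20}$$
The sums run over dyadic $r$ and those $y\in\mathcal S\cap r\mathbb Z^d$ for which both supports lie in $\mathcal S$.

Put $E_\rho(t)=\exp\{-t^\top\Lambda(y)^{-1}t/(4\rho^2)\}$ and first take $\chi'=\chi$. As in Lemma 2(c), locally uniformly in $y$,
$$I(r,y)\to k(y,y)\frac{2\sigma^2}{\Gamma(\nu)}\int_0^\infty\rho^{2\nu}\iint E_\rho(t-t')\chi(t)\chi(t')\,dt\,dt'\frac{d\rho}\rho .$$
The integral is positive, so (20) forces $k(y,y)=0$ for all $y$.

Let $\omega(y)$ be the gradient of $k$ in its first argument at $(y,y)$. Then $k(y+rt,y+rt')=r\,\omega(y)^\top(t-t')+O(r^2)$. We bound the contribution of $K_\rho$ to $I(r,y)/r$.

- For $\rho<r$ it is at most $C(\rho/r)^{2\nu_-}$.
- For $\rho\ge r$, the derivatives of order $\alpha$ of $kK_\rho$ are $O(\rho^{2\nu(y)+1-|\alpha|})$ within distance $Cr$ of $(y,y)$. The vanishing moments in both variables then give the bound $C(r/\rho)^{2m-2\nu_+-1}$.

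Dominated convergence yields, locally uniformly in $y$,
$$\frac{I(r,y)}r\to\frac{2\sigma^2}{\Gamma(\nu)}\int_0^\infty\rho^{2\nu}\iint\omega(y)^\top(t-t')E_\rho(t-t')\chi(t)\chi'(t')\,dt\,dt'\frac{d\rho}\rho,$$
and the limit is continuous in $y$.

Suppose $\omega(y_*)\ne0$ at an interior point. Let $v=\Lambda(y_*)\omega(y_*)$ and take $\chi'=\partial_v\chi$. At $y_*$ we have $\omega^\top t\,E_\rho(t)=-2\rho^2\partial_vE_\rho(t)$. Integration by parts turns the inner integral into
$$2\rho^2\iint E_\rho(t-t')\chi'(t)\chi'(t')\,dt\,dt'>0.$$
So $I(r,y)\ge cr$ near $y_*$ for small $r$. Each small dyadic $r$ then contributes at least $cr^{2-d}$ to (20), which is impossible for $d\ge2$. Hence $\omega=0$.

This holds for all orthogonal pairs $\mathbf v_1,\mathbf v_2$. So $\mathbf U\mathbf U^\top$ and each $(\partial_l\mathbf U)\mathbf U^\top$ are multiples of $\mathbf I_p$. The first fact gives $\mathbf U(s)=c(s)\mathbf O(s)$ with $c>0$ and $\mathbf O(s)$ orthogonal. By the second, the skew-symmetric matrix $(\partial_l\mathbf O)\mathbf O^\top$ is a multiple of $\mathbf I_p$, and so it vanishes. Thus $\mathbf O$ is constant.

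*Part 2.* It suffices to compare $\mathbf O\mathbf z$ with $\mathbf z$. Each entry of the difference of their covariance functions has the form $kK$, where $k$ is an entry of $\mathbf O(s)\mathbf O(s')^\top-\mathbf I_p$. The function $k$ vanishes on the diagonal. After multiplication by a cutoff that equals one on $\mathcal S\times\mathcal S$, it has compact support. For $\rho\le1$,
$$|\partial^\alpha(kK_\rho)(s,s')|\le C_\alpha\rho^{\nu(s)+\nu(s')+1-|\alpha|}e^{-c\|s-s'\|^2/\rho^2}.$$

Lemma 3 describes a bounded map between Hilbert spaces, so it extends to their tensor squares. With $r=\rho$ it gives
$$\|kK_\rho\|_{\mathcal H\otimes\mathcal H}^2\le C\rho^{-2d}\rho^2\rho^d=C\rho^{2-d}.$$
For $\rho>1$, the choice $r=1$ gives the bound $Ce^{-c\rho^2}$. When $d=1$, the norms are integrable against $d\rho/\rho$. Thus $kK\in\mathcal H\otimes\mathcal H$, and the Hilbert–Schmidt condition holds.

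In particular, $\mathrm{Var}\,\mu(\mathbf O\mathbf z)\le C\,\mathrm{Var}\,\mu(\mathbf z)$ for all finitely supported vector measures $\mu$. The same argument applies to $\mathbf O^\top$. Using it with the measure $\mathbf O^\top\mu$ gives the reverse inequality. The two laws are therefore equivalent. ∎
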